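\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\lw}{\ell^{\mathrm{weak}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Rate}{\mathrm{Rate}}

\title{Fewer Weak Labels Suffice:\\ Minimax Rates for Learning with Weak Supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

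\begin{abstract}
Robinson, Jegelka and Sra proved that features learned from $m$ weak labels can give a strong task with $n$ labels the fast rate $\tO(1/n)$. For a weak learner with rate $1/\sqrt m$, their theorem requires $n^2$ categorical or $n^4$ continuous weak labels. We determine how many are needed. Under their assumptions, with weak rate $m^{-\alpha}$ and $d$ strong parameters, we show that their algorithm has excess risk $\cO(d\log(en/d)/n+m^{-\alpha})$ for every weak loss. This doubles the exponent of $m$ for continuous labels and is minimax optimal. We then show that much more is possible when the guarantee of the weak learner survives reweighting of the inputs. With a distribution-free $1/\sqrt m$ learner, a boosted algorithm reaches the fast rate from $\tO(n)$ categorical weak labels. For the square and logarithmic losses it needs $\tO(n+An^2)$ continuous ones, where $A$ is the approximation error of the strong model. We give the rate for every $\alpha\le1$ and every polynomial sensitivity to reweighting, with lower bounds that match up to logarithms and hold for improper learners.
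\end{abstract}

\section{Introduction}

When labels for a task are expensive, it is standard to train a feature map on a related task whose labels are cheap, and to fit only a small model on the task of interest \cite{donahue,mahajan}. The cheap labels are called \emph{weak} and the expensive ones \emph{strong}. Weak labels still have a cost, so the value of the method depends on how many of them it consumes.

Robinson, Jegelka and Sra \cite{rjs} gave a guarantee that treats the weak learner as a black box. Suppose that this learner has risk $\cO(m^{-\alpha})$ on $m$ examples, and that the tasks are related through a central condition and a Lipschitz condition. Their main result \cite[Theorem 10]{rjs} bounds the excess risk of a $d$-parameter strong model, trained on $n$ labels, by
\[
\tO\big(d/n+m^{-\alpha}\big)\ \text{ for categorical weak labels},\qquad
\tO\big(d/n+m^{-\alpha/2}\big)\ \text{ for continuous weak labels}.
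\]
In the typical case $\alpha=1/2$, the fast rate $\tO(1/n)$ thus calls for $n^2$ or $n^4$ weak labels. No lower bound accompanies these numbers, which raises the question:
\begin{quote}
\emph{How many weak labels does fast learning of the strong task require?}
\end{quote}

We answer it in two settings. The first is that of \cite{rjs}. There the correct weak term is $m^{-\alpha}$ for both kinds of label, and the original algorithm attains it.

The second setting uses a property of most weak learners that the first ignores: their guarantees continue to hold when the inputs are reweighted. To see why this matters, compare two feature maps with weak risk $\rho$. One makes errors of size one on a set of mass $\rho$, and the other makes errors of size $\rho$ everywhere. A smooth, well-specified strong task can pay $\rho$ for the first map but pays only about $\rho^2$ for the second. We show that a black-box learner can be driven toward errors of the second kind, even when its weak risk cannot be improved. Table~\ref{tab} shows the effect.

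\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Result & Guarantee of the weak learner & Categorical & Continuous\\
\midrule
\cite[Theorem 10]{rjs} & for the true distribution & $n^2$ & $n^4$\\
Theorem \ref{thm:main}, part 1 & for the true distribution & $n^2$ & $n^2$\\
Theorem \ref{thm:main}, parts 2 and 3 & for its reweightings as well & $n$ & $n+An^2$\\
\bottomrule
\end{tabular}
\caption{Weak labels sufficient for the rate $\tO(1/n)$ when the weak rate is $1/\sqrt m$, up to logarithms. The last entry assumes a smooth strong loss, such as the square or logarithmic loss, and $A$ is the approximation error. The last two rows are optimal in the range $m\ge n$.}
\label{tab}
\end{table}

Our contributions are as follows.
\begin{itemize}\setlength{\itemsep}{0pt}
\item We improve $m^{-\alpha/2}$ to $m^{-\alpha}$ with no change to the algorithm or assumptions of \cite{rjs}.
\item We give a booster that turns a bound on the mean weak error into simultaneous bounds on its quantiles. It works in any metric label space and does not need to know the rate of the weak learner.
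\item We derive excess risk bounds for the boosted features. They depend on the weak rate, on the sensitivity of the weak learner to reweighting, and on the approximation error.
\item We prove matching lower bounds for all learning procedures, up to constants in the first setting and up to logarithms in the second.
\end{itemize}

\subsection{Examples of Weak Learners}\label{sec:examples}

We will describe a weak learner by its risk $\cO(\Lambda^\theta k^{-\alpha})$ on $k$ examples from a distribution whose density with respect to the true one is at most $\Lambda$.

\medskip\noindent\textbf{Distribution-Free Learners.} A guarantee derived from VC dimension, worst-case Rademacher complexity or uniform stability holds for all input distributions. It has $\theta=0$.

\medskip\noindent\textbf{Regularized Regression.} Let $W=\langle v_0,X\rangle$, with $v_0$ and $X$ in the unit ball of a Hilbert space. For a convex $1$-Lipschitz loss, the minimizer of the empirical risk plus $\lambda\|v\|^2$ has expected risk at most that of any $v$ plus $\lambda\|v\|^2+2/(\lambda k)$ \cite[Corollary 13.8]{ssbd}. With the absolute loss and $\lambda=k^{-1/2}$ this is $3/\sqrt k$, so $(\alpha,\theta)=(1/2,0)$.

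\medskip\noindent\textbf{Classification with a Soft Margin.} Now let $W=\operatorname{sign}\langle v_0,X\rangle$, and suppose that $P(|\langle v_0,X\rangle|\le\gamma)\le\gamma^s$ for all $\gamma>0$. After reweighting, the same result for the hinge loss, with $v=v_0/\gamma$ and $\lambda=\gamma/\sqrt k$, gives expected error at most $\Lambda\gamma^s+3/(\gamma\sqrt k)$. Optimizing $\gamma$ yields $\alpha=s/(2+2s)$ and $\theta=1/(1+s)$.

\section{Weakly Supervised Learning}

We use the model of \cite{rjs}. A triple $(X,W,Y)\sim P$ consists of an input in $\mathcal X$, a weak label in $\mathcal W$ and a strong label in $\mathcal Y$. The learner sees $m$ i.i.d.\ draws from $P_{X,W}$ and, independently, $n$ i.i.d.\ draws from $P_{X,Y}$.

The class $\cG$ contains feature maps $g:\mathcal X\to\mathcal Z$. Each comes with a weak predictor $w_g:\mathcal X\to\mathcal W$. In \cite{rjs} this is $w_g=\beta_g^\top g$ for the best linear head $\beta_g$, but its form plays no role here. An unknown feature map $g_0$ determines the weak label, $W=w_{g_0}(X)$. For a nonnegative weak loss $\lw$, write
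\[
\err_g(x)=\lw\big(w_g(x),w_{g_0}(x)\big).
\]
The two cases considered in \cite{rjs} are the categorical loss $\mathbf 1\{w\ne w'\}$ and the continuous loss $\|w-w'\|$. Both are metrics.

The class $\cF$ contains strong predictors $f$, which map $(x,z)$ to a prediction. A prediction $a$ suffers the loss $\ell(a,y)\ge0$. We write $f(\cdot,g)$ for the map $x\mapsto f(x,g(x))$ and $\ell_h(x,y)=\ell(h(x),y)$. Let $f^*$ minimize $\E\ell_{f(\cdot,g_0)}$ over $\cF$, and let $h^*=f^*(\cdot,g_0)$. The \emph{excess risk} of $h$ is\footnote{The comparator in \cite{rjs} uses the weak risk minimizer $g^*\in\cG$ in place of $g_0$. Since the weak rate tends to zero, $g^*$ has weak risk zero. Definition~\ref{def:lip} then gives $\ell_{f(\cdot,g^*)}=\ell_{f(\cdot,g_0)}$ almost surely for each $f$, so the two excess risks coincide.}
\[
\cE(h)=\E[\ell_h(X,Y)-\ell_{h^*}(X,Y)].
\]

As in \cite{rjs}, we identify $\cF$ with a subset of the Euclidean ball of radius $R$ in $\mathbb R^d$. We assume that for all $f,f'\in\cF$, $g\in\cG\cup\{g_0\}$ and $(x,y)$,
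\begin{equation}\label{eq:param}
0\le\ell_{f(\cdot,g)}(x,y)\le B,\qquad |\ell_{f(\cdot,g)}(x,y)-\ell_{f'(\cdot,g)}(x,y)|\le L'\|f-f'\|_2 .
\end{equation}
In \cite{rjs} the second inequality follows from a Lipschitz parameterization and a continuously differentiable loss on a compact set. We absorb the Lipschitz constant of the loss into $L'$. Throughout, all maps are measurable, minimizers are assumed to exist, ties are broken by index, and $0^0=1$.

\subsection{Plain and boosted feature transfer}

\emph{Plain feature transfer} is the algorithm of \cite{rjs}. It runs the weak learner once on all the weak data to obtain $\hat g$. It then finds $\hat f\in\cF$ by empirical risk minimization (ERM) of $\ell_{f(\cdot,\hat g)}$ on the strong data, and returns $\hat h=\hat f(\cdot,\hat g)$.

\begin{defn}[Weak learning \cite{rjs}]\label{def:rate}
The weak learner has rate $\Rate_m(\delta)$ if, from $m$ i.i.d.\ draws of $P_{X,W}$, it returns $g\in\cG$ with $\E\,\err_g(X)\le\Rate_m(\delta)$ with probability at least $1-\delta$.
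\end{defn}

Our second algorithm calls the weak learner on filtered data, so it needs a guarantee for such data. Call $Q$ a \emph{$\Lambda$-reweighting} if $dQ/dP_X\le\Lambda$.

\begin{defn}[Weak learning under reweighting]\label{def:reweight}
Let $\Rate_{k,\Lambda}$ be nonincreasing in $k$ and nondecreasing in $\Lambda$. The weak learner has \emph{reweighted rate} $\Rate_{k,\Lambda}$ if the following holds for all $k,\Lambda\ge1$ and every $\Lambda$-reweighting $Q$. Given $\Lambda$ and $k$ i.i.d.\ examples $(X,w_{g_0}(X))$ with $X\sim Q$, it returns $g\in\cG$ with $\E_Q\err_g\le\Rate_{k,\Lambda}$ with probability at least $3/4$. It has \emph{exponents $(\alpha,\theta)$} if one can take $\Rate_{k,\Lambda}=K\Lambda^\theta k^{-\alpha}$ for some $K\ge1$.
\end{defn}

Whenever we boost, we assume that $\lw$ is a metric and that $w_g$ can be evaluated. This is the case if $w_g$ is given by the head trained together with $g$, or if $\mathcal Z=\mathcal W$ and $w_g=g$.

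Features from different training runs cannot be meaningfully averaged, so we select among them. A \emph{patchwork} of $g_1,\dots,g_N\in\cG$ is a map $g(x)=g_{i(x)}(x)$, with weak predictor $w_g(x)=w_{g_{i(x)}}(x)$. For each $i$, consider the smallest closed ball centered at $w_{g_i}(x)$ that contains more than half of $w_{g_1}(x),\dots,w_{g_N}(x)$. The \emph{median} is the patchwork in which $i(x)$ minimizes the radius of this ball.

\emph{Boosted feature transfer} is Algorithm~\ref{alg}. Its parameters depend only on $m$ and $\delta$:
\begin{equation}\label{eq:tuning}
T=8\lceil\log_2(2m)\rceil,\qquad S=\lceil256\log(T^2/\delta)\rceil,\qquad \bar m=\frac m{128\,ST},\qquad J=\lfloor\log_2\bar m\rfloor,\qquad M=2^J .
\end{equation}
Thus $\bar m$ equals $m$ up to logarithmic factors. If $\bar m<1$ we take any $\hat g\in\cG$ and go to the last line.

\begin{algorithm}[t]
\caption{Boosted feature transfer}\label{alg}\small
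\begin{algorithmic}[1]
\STATE Form $2ST$ disjoint blocks of $64M$ weak examples, indexed by $(t,i)\in[T]\times[2S]$.
\FOR{each level $j=0,\dots,J$}
\STATE Set $\Lambda=2^j$, $k=M/\Lambda$ and $z_0\equiv-\log\Lambda$.
\FOR{each round $t=1,\dots,T$}
\FOR{$i=1,\dots,2S$}
\STATE Accept each example $(x,w)$ of block $(t,i)$ independently with probability $a_t(x,w)=\max\{1/\Lambda,\min\{1,e^{z_{t-1}(x,w)}\}\}$.
\STATE Run the weak learner on the first $k$ accepted examples to get $g_{t,i}$. Let the threshold $\tau_{t,i}$ be its largest weak loss on the next $31$. If fewer than $k+31$ were accepted, take any $g_{t,i}\in\cG$ and $\tau_{t,i}=\infty$.
\ENDFOR
\STATE Keep the $S$ pairs $(g_{t,i},\tau_{t,i})$ with the smallest thresholds.
\STATE Let $I_t(x,w)$ be the fraction of these pairs $(g,\tau)$ with $\lw(w_g(x),w)>\tau$. Set $z_t=z_{t-1}+I_t-1/4$.
\ENDFOR
\STATE Let $\hat g_j$ be the median of the $ST$ kept maps. Let $\hat\tau_j$ be three times the largest kept threshold.
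\ENDFOR
\STATE Set $\hat g(x)=\hat g_{j(x)}(x)$, where $j(x)$ is the least $j$ with $\lw(w_{\hat g_j}(x),w_{\hat g_i}(x))\le\hat\tau_j+\hat\tau_i$ for all $j\le i\le J$.
\STATE \textbf{return} $\hat h=\hat f(\cdot,\hat g)$, where $\hat f$ is the ERM of $\ell_{f(\cdot,\hat g)}$ on the strong data.
\end{algorithmic}
\end{algorithm}

Level $j$ aims to be accurate outside a set of mass about $2^{-j}$. Low levels are therefore precise but unreliable, and high levels are coarse but reliable. At each input the algorithm uses the lowest level that no higher level contradicts. The weak learner is called $2ST(J+1)$ times, which is polylogarithmic in $m$ and $1/\delta$.

\section{Excess Risk Analysis}\label{sec:analysis}

For $\alpha>0$ and $\theta\ge0$ with $\alpha+\theta\le1$, define
\begin{equation}\label{eq:pq}
p=\frac1{\alpha+\theta},\qquad q=\min\{p,2\}.
\end{equation}
The results of this section and the next can be summarized as follows.

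\begin{theorem}[Informal]
Let $m\ge n\ge d$. If the weak learner is only known to have rate $\cO(m^{-\alpha})$, the minimax excess risk has order $d\log(en/d)/n+m^{-\alpha}$. If it has exponents $(\alpha,\theta)$, the minimax excess risk is, up to logarithms,
\[
\frac dn+\begin{cases}m^{-\alpha p}&\text{for categorical weak labels,}\\[2pt] m^{-\alpha q}+A^{1-1/q}\,m^{-\alpha}&\text{for continuous weak labels and a smooth strong loss.}\end{cases}
\]
\end{theorem}

\subsection{Relating weak and strong tasks}

The first two conditions are those of \cite{rjs}.

\begin{defn}[Relative Lipschitz property]\label{def:lip}
The class $\cF$ is \emph{$L$-Lipschitz relative to $\cG$} if for all $f\in\cF$, $g\in\cG$ and $(x,y)$,
\[
|\ell_{f(\cdot,g)}(x,y)-\ell_{f(\cdot,g_0)}(x,y)|\le L\,\err_g(x).
\]
\end{defn}

\begin{defn}[Central condition \cite{erven}]\label{def:central}
Let $\Delta_f=\ell_{f(\cdot,g_0)}-\ell_{h^*}$. The \emph{$\eta$-central condition} holds if $\E e^{-\eta\Delta_f}\le1$ for all $f\in\cF$.
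\end{defn}

A third condition is used only for boosting with continuous labels. Define the conditional regret of a predictor $h$, and the \emph{approximation error}, by
\[
r_h(x)=\E[\ell(h(x),Y)\mid X=x]-\inf_a\E[\ell(a,Y)\mid X=x],\qquad A=\E\,r_{h^*}(X).
\]
We have $A=0$ whenever $h^*$ is a Bayes predictor, however noisy the strong labels are.

\begin{defn}[Relative smoothness]\label{def:smooth}
The class $\cF$ is \emph{$H$-smooth relative to $\cG$} if for all $f\in\cF$, $g\in\cG$ and $x$,
\[
\Big|\sqrt{r_{f(\cdot,g)}(x)}-\sqrt{r_{f(\cdot,g_0)}(x)}\Big|\le H\,\err_g(x).
\]
\end{defn}

For the two most common losses this is not an additional assumption.

\begin{lemma}\label{lem:smooth}
Suppose that \eqref{eq:param} holds and $\cF$ is $L$-Lipschitz relative to $\cG$. Then $\cF$ is $H$-smooth relative to $\cG$ in each of these cases.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item The prediction space and $\mathcal Y$ are the Euclidean unit ball, $\ell(a,y)=\|a-y\|^2$, and $H=L/2$.
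\item $\mathcal Y$ is finite, predictions are probability vectors, $\ell(a,y)=-\log a_y$, and $H=L/\sqrt2$.
\item The prediction space is a Euclidean space, each $\ell(\cdot,y)$ has a $\lambda$-Lipschitz gradient, $\|f(x,g(x))-f(x,g_0(x))\|\le L_0\,\err_g(x)$ for all $f,g,x$, and $H=L_0\sqrt{\lambda/2}$.
\end{enumerate}
\end{lemma}

Condition \eqref{eq:param} and Definitions \ref{def:lip} and \ref{def:smooth} are pointwise in $x$. They therefore pass from $\cG$ to all patchworks, with the same constants. Our argument has four steps.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Bound the excess risk of ERM by the first two moments of the change in loss caused by $\hat g$ (Proposition~\ref{prop:erm}).
\item Bound these moments by norms of $\err_{\hat g}$ (Proposition~\ref{prop:cost}).
\item Control the tail of $\err_{\hat g}$ after boosting (Proposition~\ref{prop:tail}).
\item Integrate the tail bound (Theorem~\ref{thm:main}).
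\end{enumerate}
The proofs are in Appendix~\ref{app:upper}.

\subsection{Generalization Bounds for Feature Transfer}

Set $V=B+2/\eta$ and
\[
\kappa_n=\frac Vn\Big(d\log\Big(3+\frac{2RL'n}{Vd}\Big)+\log\frac8\delta\Big).
\]
This is the usual rate for ERM when $g_0$ is known. The analysis in \cite{rjs} transfers the central condition from $g_0$ to $\hat g$, and loses a square root by truncating the weak error along the way. We use the central condition only at $g_0$.

\begin{prop}[ERM on perturbed features]\label{prop:erm}
Assume \eqref{eq:param} and the $\eta$-central condition. Fix a patchwork $g$ and put $D_f=\ell_{f(\cdot,g)}-\ell_{f(\cdot,g_0)}$. Suppose that $\zeta\ge0$ satisfies
\begin{equation}\label{eq:zeta}
|\E D_f|\le\tfrac12\E\Delta_f+\zeta\quad\text{and}\quad\E D_f^2\le V\zeta\qquad\text{for all }f\in\cF .
\end{equation}
Then the ERM $\hat f$ of $\ell_{f(\cdot,g)}$ has $\cE(\hat f(\cdot,g))\le27\kappa_n+7\zeta$ with probability at least $1-\delta/2$.
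\end{prop}

The term $\frac12\E\Delta_f$ lets a poor strong predictor be more sensitive to the features than a good one. The second bound below relies on this slack.

\begin{prop}[Cost of the weak error]\label{prop:cost}
Assume \eqref{eq:param}, let $\cF$ be $L$-Lipschitz relative to $\cG$, and let $g$ be a patchwork.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Condition \eqref{eq:zeta} holds with $\zeta=\E\min\{B,L\,\err_g\}$.
\item Suppose that $\cF$ is also $H$-smooth relative to $\cG$. Let $G=\max\{1,L/B,H/\sqrt B\}$ and $u=\min\{1,G\,\err_g\}$. For any $q\in[1,2]$, with norms taken in $L_q(P_X)$, condition \eqref{eq:zeta} holds with
\[
\zeta=2B^{1/q}A^{1-1/q}\|u\|_q+9B\|u\|_q^q .
\]
\end{enumerate}
\end{prop}

The second bound improves on the first when the $L_q$ norm of the weak error is comparable to its mean. A generic weak learner does not ensure this, but the booster does.

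\begin{prop}[From the mean to the quantiles]\label{prop:tail}
Suppose that the weak learner has reweighted rate $\Rate_{k,\Lambda}$ and that $\bar m\ge1$. With probability at least $1-\delta/2$, the map $\hat g$ of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:quantile}
P_X\big(\err_{\hat g}>4500\,\Rate_{M/\Lambda,\Lambda}\big)\le\frac3\Lambda\qquad\text{for all }\Lambda\in\{1,2,4,\dots,M\}.
\end{equation}
If the learner has exponents $(\alpha,\theta)$, then on this event, with $\rho=4500KM^{-\alpha}$,
\begin{equation}\label{eq:tail}
P_X(\err_{\hat g}\ge t)\le6(\rho/t)^p+3/M\qquad\text{for all }t>0 .
\end{equation}
\end{prop}

For the unboosted learner, Markov's inequality gives a tail of this form with exponent $1$. Boosting raises the exponent to $p$ and keeps the scale $\rho=\tO(m^{-\alpha})$. We can now state the main result.

\begin{theorem}[Main result]\label{thm:main}
Assume \eqref{eq:param}, the $\eta$-central condition, and that $\cF$ is $L$-Lipschitz relative to $\cG$. For $\delta\in(0,1)$, each of the following bounds holds with probability at least $1-\delta$.
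\begin{enumerate}
\item For any weak loss, plain feature transfer satisfies
\[
\cE(\hat h)\le27\kappa_n+7L\,\Rate_m(\delta/2).
\]
\item If the weak loss is categorical and the weak learner has exponents $(\alpha,\theta)$ with $\alpha+\theta\le1$, boosted feature transfer satisfies
\[
\cE(\hat h)\le27\kappa_n+C\,\bar m^{-\alpha p}.
\]
\item If the weak loss is any metric, the weak learner is as in part 2, and $\cF$ is $H$-smooth relative to $\cG$, boosted feature transfer satisfies
\[
\cE(\hat h)\le27\kappa_n+C\big(\bar m^{-\alpha q}+A^{1-1/q}\,\bar m^{-\alpha}\big)\log(2m).
\]
\end{enumerate}
Here $p,q$ are given by \eqref{eq:pq}. The constant $C$ depends only on $B,K,p$ in part 2, and on $B,K,L,H$ in part 3.
\end{theorem}

If $\Rate_m=\cO(m^{-\alpha})$ and $m=\Omega(n^\beta)$, part 1 gives the weak term $\cO(Ln^{-\alpha\beta})$. For continuous labels, \cite{rjs} needs $m=\Omega(n^{2\beta})$ to reach this term. For a distribution-free weak learner, part 2 gives the weak term $\tO(1/m)$ whatever $\alpha$ is, and part 3 gives
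\[
\tO\big(m^{-2\alpha}+\sqrt A\,m^{-\alpha}\big)\ \text{ if }\alpha\le\tfrac12,\qquad
\tO\big(m^{-1}+A^{1-\alpha}m^{-\alpha}\big)\ \text{ if }\tfrac12\le\alpha\le1 .
\]
For $A=0$ and $\alpha\le1/2$, the exponent is four times that of \cite{rjs}. The algorithm attains these rates without knowing $\alpha$, $\theta$, $K$ or $A$.

\section{Lower Bounds}\label{sec:lower}

Each term of Theorem~\ref{thm:main} that depends on $d$, $m$ or $A$ is necessary, already for the square loss. Below, a \emph{procedure} is any possibly randomized map from the two datasets to a function $\hat h:\mathcal X\to\mathbb R$. It may know $P_X$, it may train on both datasets jointly, and its output need not have the form $f(\cdot,g)$. The hard instances depend on the sample sizes, but the constants in the assumptions do not.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $0<\alpha\le1$, $0\le\theta\le1-\alpha$, $A\in[0,1]$ and $m\ge n\ge d\ge1$. Let the weak loss be categorical or absolute, and put
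\[
\Psi=m^{-\alpha p}\quad\text{or}\quad\Psi=m^{-\alpha q}+A^{1-1/q}m^{-\alpha},
\]
respectively. There are classes $\cF,\cG$, a weak learner, and finitely many distributions with a common marginal $P_X$, such that for the square loss on $[-1,1]$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Each distribution satisfies \eqref{eq:param} and Definitions \ref{def:lip}--\ref{def:smooth} with $B=L=L'=4$, $R=H=1$ and $\eta=1/2$, and has approximation error at most $A$.
\item For each distribution and all $k,\Lambda,\delta$, the weak learner run on $k$ examples from a $\Lambda$-reweighting $Q$ has $\E_Q\err_g\le18\Lambda^\theta k^{-\alpha}\log(e/\delta)$ with probability at least $1-\delta$.
\item For every procedure there is one of these distributions under which, with probability at least $1/4$,
\[
\cE(\hat h)\ge c\Big(\frac{d\log(en/d)}n+\Psi\Big).
\]
\end{enumerate}
\end{theorem}

\paragraph{The original assumptions.} Take $\theta=1-\alpha$, so that $p=q=1$. The lower bound is then $d\log(en/d)/n+m^{-\alpha}$ for both weak losses, even with $A=0$. Hence part 1 of Theorem~\ref{thm:main} is optimal up to constants at any fixed confidence $\delta<1/4$, including its logarithm. This also shows that parts 2 and 3 need a hypothesis beyond those of \cite{rjs}, and that a reweighting guarantee improves the worst-case rate only if $\theta<1-\alpha$.

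\paragraph{The boosting step cannot be omitted.} Use the regularized regression learner of Section~\ref{sec:examples}, with output clipped to $[-1,1]$ and $w_g=g$. Let $X\in\{0,1\}$ with $P(X=1)=1/(2\sqrt m)$, let $Y=W=X$, and let $\cF$ contain only $f(x,z)=z$. Under the square loss, $A=0$. If a fraction $\hat\pi$ of the weak inputs equal $1$, the learner returns the slope $\min\{1,\hat\pi\sqrt m/2\}$. By Markov's inequality this is at most $1/2$ with probability at least $1/2$. Plain feature transfer then has excess risk at least $1/(8\sqrt m)$. With the same weak learner, Algorithm~\ref{alg} attains $\tO(1/n+1/m)$.

\paragraph{Idea of the construction.} To force the term involving $A$, the residual $\E[Y\mid X]-h^*(X)$ must be correlated with the unknown part of $g_0$. The usual construction, with an independent sign at each input, fails when the residual is much larger than the weak labels. An improper learner recovers the residual at every input it has seen, and gains more there than it loses elsewhere. We use parities instead. They can be predicted almost nowhere below a critical sample size, and yet they are learned quickly above it. The proof is in Appendix~\ref{app:lower}.

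\section{Related Work}

\paragraph{Weakly supervised learning.} The model, the plain algorithm and the use of Definitions \ref{def:lip} and \ref{def:central} to relate the tasks are due to \cite{rjs}. Zhang et al.\ \cite{facile} extend the categorical bound to labels attached to sets of instances, and still require $m=\Omega(n^2)$ when $\alpha=1/2$. Xia and Wainwright \cite{past} analyze pseudo-labeling when the auxiliary variable is also observed on the strongly labeled sample. We know of no earlier improvement of the exponents in \cite{rjs}, and of no lower bound for that model.

\paragraph{Fast rates.} For bounded losses, the passage from the central condition to a variance bound is known \cite{erven}, as is the rate $\kappa_n$ for known features \cite{mehta}. The smoothness inequality in Lemma~\ref{lem:smooth} is the one behind the optimistic rates of Srebro et al.\ \cite{sst}. Their results already show that, for noiseless real-valued regression, ERM has squared error of the order of the squared worst-case Rademacher complexity, up to logarithms. Watkins et al.\ \cite{watkins} obtain optimistic rates for representation learning by ERM under task diversity. Our bounds assume nothing about the complexity of $\cG$ or the workings of the weak learner. Minimax rates indexed by the approximation error were studied for ordinary regression by Rakhlin et al.\ \cite{rst}.

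\paragraph{Boosting.} Schapire \cite{schapire} and Freund \cite{freund} showed that boosting by filtering gives a distribution-free binary learner the realizable rate $\tO(1/m)$. The case $\theta=0$ of part 2 of Theorem~\ref{thm:main} is an application of that classical idea. Our capped weights follow MadaBoost \cite{mada} and smooth boosting \cite{servedio}. Median boosting for regression is due to K\'egl \cite{kegl}. Median aggregation has since been used to control the probability of exceeding a given error level \cite{hks,attias,hlz} and for vector-valued prediction \cite{qian}, and \cite{hlz} notes that such tail bounds integrate to $L_p$ bounds. Proposition~\ref{prop:tail} controls all levels with one predictor, for a black-box learner whose rate is unknown and may degrade under reweighting. Its other ingredients are the metric median of Nemirovski and Yudin (see \cite{hsu}), the exchangeability argument of conformal prediction \cite{vovk}, and Lepski's selection rule \cite{lepski}.

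\paragraph{Learning with a nuisance component.} Foster and Syrgkanis \cite{foster} use Neyman orthogonality to make a first-stage error enter at higher order. Their risk is evaluated at the true nuisance, and the first-stage error is assumed to be small in a suitably strong norm. Here the risk is evaluated at the learned features, and the stronger norm bound is produced from an $L_1$ guarantee.

\section{Discussion}

The weak risk of a feature map does not determine its value for the strong task. The distribution of the weak error matters as well, and a few additional training runs on reweighted data can reshape it. In the typical case this lowers the number of weak labels needed for a fast rate to nearly the number of strong labels.

Several questions remain. Our bounds for the boosted setting match only up to logarithms in $m$, and we have not optimized constants or tested the algorithm empirically. Like the main theorem of \cite{rjs}, our results take the weak label to be a function of the input. With noisy weak labels the booster cannot observe $\err_g$, so a different method would be needed. Finally, the lower bounds assume $m\ge n$. When $m<n$, the strong labels may themselves be a useful source of features.

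\appendix

\section{Section \ref{sec:analysis} Proofs}\label{app:upper}

The concentration inequalities used below are collected in Appendix~\ref{app:tools}. We start with the sufficient conditions for relative smoothness.

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Fix $f,g,x$, and let $a=f(x,g_0(x))$ and $a'=f(x,g(x))$. We may assume $a\ne a'$.

\textbf{Case 1.} Here $\sqrt{r_h(x)}=\|h(x)-\E[Y\mid X=x]\|$, so the two square roots differ by at most $\|a-a'\|$. At $y=\pm(a-a')/\|a-a'\|$ we have
\[
\ell(a,y)-\ell(a',y)=\|a\|^2-\|a'\|^2\mp2\|a-a'\|.
\]
One of these two numbers has absolute value at least $2\|a-a'\|$. Hence $2\|a-a'\|\le L\,\err_g(x)$.

The other cases use the following fact. Let $F:\mathbb R\to[0,\infty)$ have a $c$-Lipschitz derivative. Then $0\le F(t)\le F(0)+tF'(0)+ct^2/2$ for all $t$, so $F'(0)^2\le2cF(0)$. Taking $t=1$ gives $F(1)\le(\sqrt{F(0)}+\sqrt{c/2})^2$. By symmetry,
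\begin{equation}\label{eq:selfbound}
\big|\sqrt{F(1)}-\sqrt{F(0)}\big|\le\sqrt{c/2}.
\end{equation}

\textbf{Case 2.} Let $\pi$ be the law of $Y$ given $X=x$, and let $v_y=\log(a'_y/a_y)$. The relative Lipschitz property says that $\|v\|_\infty\le L\,\err_g(x)$. Let $a^t$ be the probability vector proportional to $(a_ye^{tv_y})_y$, and let $F(t)=\mathrm{KL}(\pi\,\|\,a^t)$. Then $F(0)$ and $F(1)$ are the two regrets. Moreover $F''(t)$ is the variance of $v$ under $a^t$, which lies in $[0,\|v\|_\infty^2]$. Apply \eqref{eq:selfbound}.

\textbf{Case 3.} Let $F(t)$ be the conditional regret of the prediction $a+t(a'-a)$. Its derivative is $\lambda\|a'-a\|^2$-Lipschitz. Apply \eqref{eq:selfbound}.
\end{proof}

The next two proofs concern the strong task for a fixed feature map.

\begin{proof}[Proof of Proposition \ref{prop:erm}]
For $s\le0$ we have $e^{-s}-1+s\ge s^2/2$. For $s\ge0$, the inequality $e^{-s}\ge(2-s)/(2+s)$ gives $e^{-s}-1+s\ge s^2/(2+s)$. Since $\eta\Delta_f\le\eta B$, the central condition yields
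\[
0\ge\E e^{-\eta\Delta_f}-1\ge-\eta\E\Delta_f+\frac{\eta^2\E\Delta_f^2}{2+\eta B}.
\]
That is, $\E\Delta_f^2\le V\E\Delta_f$.

Let $\Gamma_f=\Delta_f+D_f=\ell_{f(\cdot,g)}-\ell_{h^*}$. Then $|\Gamma_f|\le B$ and $\E\Gamma_f=\cE(f(\cdot,g))$. By \eqref{eq:zeta}, $\E\Delta_f\le2\E\Gamma_f+2\zeta$, and therefore
\[
\E\Gamma_f^2\le2V\E\Delta_f+2V\zeta\le4V\E\Gamma_f+6V\zeta .
\]

Let $\nu=Vd/n$, so that $\nu\le\kappa_n$. By comparing volumes, a maximal $(\nu/L')$-separated subset $\mathcal N$ of $\cF$ has at most $(1+2RL'/\nu)^d$ elements. Put $t=\log(8|\mathcal N|/\delta)$, so that $Vt/n\le\kappa_n$. Write $P_n$ for the average over the strong sample. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ every $f\in\mathcal N\cup\{f^*\}$ satisfies
\[
|P_n\Gamma_f-\E\Gamma_f|\le\sqrt{\frac{2t\,\E\Gamma_f^2}n}+\frac{4Bt}{3n}
\le\frac{\E\Gamma_f^2}{8V}+\frac{4Vt}n+\frac{4Bt}{3n}
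\le\frac12\E\Gamma_f+\zeta+6\kappa_n .
\]
Work on this event. Since $\E\Gamma_{f^*}=\E D_{f^*}\le\zeta$, we have $P_n\Gamma_{f^*}\le\frac52\zeta+6\kappa_n$. Choose $f'\in\mathcal N$ within distance $\nu/L'$ of $\hat f$. By \eqref{eq:param}, $|\Gamma_{f'}-\Gamma_{\hat f}|\le\nu$ everywhere. As $\hat f$ minimizes $P_n\Gamma_f$,
\[
\tfrac12\E\Gamma_{f'}\le P_n\Gamma_{f'}+\zeta+6\kappa_n\le P_n\Gamma_{f^*}+\nu+\zeta+6\kappa_n\le\tfrac72\zeta+12\kappa_n+\nu .
\]
Thus $\E\Gamma_{\hat f}\le7\zeta+24\kappa_n+3\nu\le7\zeta+27\kappa_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cost}]
We have $|D_f|\le\min\{B,L\,\err_g\}$ and $D_f^2\le V|D_f|$. Since $\E\Delta_f\ge0$, part 1 follows.

For part 2, note that $|D_f|\le Bu$ and $u^2\le u^q$. Hence $\E D_f^2\le B^2\|u\|_q^q\le V\zeta$. To bound the mean, let $y=r_{f(\cdot,g_0)}/B$, which takes values in $[0,1]$, and let $b=\E\Delta_f/B$. Then $\E y=A/B+b$. The regrets $r_{f(\cdot,g)}$ and $r_{f(\cdot,g_0)}$ lie in $[0,B]$, so their square roots differ by at most $\min\{\sqrt B,H\,\err_g\}\le\sqrt B\,u$. Consequently
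\[
\big|\E[D_f\mid X]\big|=|r_{f(\cdot,g)}-r_{f(\cdot,g_0)}|\le B(2\sqrt y\,u+u^2)\le B(2y^{1-1/q}u+u^q),
\]
where the last step uses $1-1/q\le1/2$. H\"older's inequality and the subadditivity of $s\mapsto s^{1-1/q}$ give
\[
|\E D_f|\le B\Big(2(A/B)^{1-1/q}\|u\|_q+2b^{1-1/q}\|u\|_q+\|u\|_q^q\Big).
\]
If $4\|u\|_q\le b^{1/q}$, the middle term in the parentheses is at most $b/2$. Otherwise it is at most $2\cdot4^{q-1}\|u\|_q^q\le8\|u\|_q^q$. In both cases $|\E D_f|\le\frac12\E\Delta_f+\zeta$.
\end{proof}

We turn to the booster. Think of a pair $(g,\tau)$ as claiming that the weak label of $x$ lies within distance $\tau$ of $w_g(x)$. We first show that each round produces claims that have small radii and are usually true under the current reweighting. A potential argument then shows that most claims are true at almost every input. The last two steps take the median and combine the levels.

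\begin{proof}[Proof of Proposition \ref{prop:tail}]
Put $\epsilon_j=\Rate_{M/2^j,\,2^j}$, which is nondecreasing in $j$. Since $W=w_{g_0}(X)$, we regard $z_t$, $a_t$ and $I_t$ as functions of $x$ alone. The symbol $\E_X$ denotes integration over $X\sim P_X$ with the run of the algorithm held fixed. By \eqref{eq:tuning}, $J+1\le T/8$.

\medskip\noindent\textbf{Step 1: one round.} Fix a level $j$ and a round $t$, and condition on the earlier rounds of this level. These determine $a_t$ and are independent of the blocks $(t,i)$. Define $Q_t$ by $dQ_t/dP_X=a_t/\E_Xa_t$. Since $1/\Lambda\le a_t\le1$, it is a $\Lambda$-reweighting. Given their number, the accepted inputs of a block are i.i.d.\ from $Q_t$. The $2S$ pairs $(g_{t,i},\tau_{t,i})$ are i.i.d., and we write $(g,\tau)$ for one of them.

When the block supplies enough examples, the errors of $g$ on its $31$ held-out points and on a fresh point from $Q_t$ are exchangeable. The fresh error is strictly the largest with probability at most $1/32$. When it does not, $\tau=\infty$ is never exceeded. So the random variable $Q_t(\err_g>\tau)$ has mean at most $1/32$. By Hoeffding's inequality, its average over the $2S$ pairs is at most $1/16$, except with probability $e^{-S/256}$. In that case its average over any $S$ of the pairs is at most $1/8$.

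The number of accepted examples is binomial with mean at least $64M/\Lambda=64k$. Since $k+31\le32k$, the Chernoff bound shows that the block falls short with probability at most $e^{-8}<1/16$. Given that it does not, $\E_{Q_t}\err_g\le\epsilon_j$ except with probability $1/4$. Given this as well, Markov's inequality and a union bound show that $\tau>500\epsilon_j$ has probability at most $31/500<1/16$. Altogether, $\tau\le500\epsilon_j$ with probability at least $5/8$. By Hoeffding's inequality, at least $S$ of the $2S$ thresholds satisfy this bound, except with probability $e^{-S/16}$.

We take a union bound over all levels and rounds, which needs no independence between levels. The total failure probability is at most $2(J+1)Te^{-S/256}\le\delta/4$. From now on we may therefore assume that, at each level $j$ and in each round $t$,
\begin{equation}\label{eq:round}
\E_{Q_t}I_t\le1/8\qquad\text{and all kept thresholds are at most }500\epsilon_j .
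\end{equation}
In particular $\hat\tau_j\le1500\epsilon_j$. The rest of the proof is deterministic.

\medskip\noindent\textbf{Step 2: one level.} Let $\psi(z)=\min\{1,e^z\}$ and $\phi(z)=\int_{-\infty}^z\psi$. The function $\phi$ is positive, increasing and convex. It equals $e^z$ for $z\le0$ and $1+z$ for $z\ge0$. For $s\ge0$ we have $\psi(z+s)\le e^s\psi(z)$ and $\psi(z-s)\ge e^{-s}\psi(z)$. Hence
\[
\phi(z+\tfrac34)-\phi(z)\le(e^{3/4}-1)\psi(z)\le\tfrac{13}{10}\psi(z),\qquad
\phi(z-\tfrac14)-\phi(z)\le-(1-e^{-1/4})\psi(z)\le-\tfrac15\psi(z).
\]
By convexity in $I$,
\[
\phi(z+I-\tfrac14)-\phi(z)\le\psi(z)\big(\tfrac32I-\tfrac15\big)\qquad\text{for all }I\in[0,1].
\]
We have $\psi(z_{t-1})\le a_t\le\psi(z_{t-1})+1/\Lambda$, so \eqref{eq:round} gives
\[
\E_X[\psi(z_{t-1})I_t]\le\E_X[a_tI_t]\le\tfrac18\E_Xa_t\le\tfrac18\big(\E_X\psi(z_{t-1})+1/\Lambda\big).
\]
Because $3/16<1/5$, the last two displays imply $\E_X\phi(z_t)\le\E_X\phi(z_{t-1})+3/(16\Lambda)$. Starting from $\phi(z_0)=1/\Lambda$, we obtain $\E_X\phi(z_T)\le(1+3T/16)/\Lambda$.

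Let $U_j=\{x:\sum_{t}I_t(x)\ge T/2\}$. On $U_j$ we have $z_T\ge T/4-\log\Lambda\ge T/8$, and so $\phi(z_T)\ge1+T/8$. Thus
\begin{equation}\label{eq:bad}
P_X(U_j)\le\frac{1+3T/16}{1+T/8}\cdot\frac1\Lambda\le\frac32\,2^{-j}.
\end{equation}

\medskip\noindent\textbf{Step 3: the median.} Let $x\notin U_j$. More than half of the $ST$ kept maps have $\err_g(x)\le\hat\tau_j/3$. Call their weak predictions good. A ball of radius $2\hat\tau_j/3$ around a good prediction contains all good predictions. The ball selected by the median therefore has at most this radius. It contains more than half of the predictions, and hence a good one. By the triangle inequality,
\begin{equation}\label{eq:median}
\err_{\hat g_j}(x)\le\hat\tau_j\qquad\text{for all }x\notin U_j .
\end{equation}

\medskip\noindent\textbf{Step 4: all levels.} The index $j(x)$ exists because level $J$ always passes the test defining it. Fix $j$, and let $x\notin\bigcup_{i\ge j}U_i$. By \eqref{eq:median} and the triangle inequality, level $j$ passes the test, so $j(x)\le j$. The test at level $j(x)$ includes a comparison with level $j$, which gives
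\[
\err_{\hat g}(x)\le(\hat\tau_{j(x)}+\hat\tau_j)+\hat\tau_j\le1500\,(\epsilon_{j(x)}+2\epsilon_j)\le4500\,\epsilon_j .
\]
By \eqref{eq:bad}, the excluded set has mass at most $3\cdot2^{-j}$. This proves \eqref{eq:quantile}.

For exponents $(\alpha,\theta)$ we have $4500\epsilon_j=\rho2^{j/p}$. The bound \eqref{eq:tail} is trivial if $t\le\rho$. Otherwise let $j\le J$ be the largest index with $\rho2^{j/p}<t$, so that $P_X(\err_{\hat g}\ge t)\le3\cdot2^{-j}$. Either $j=J$ and $2^{-j}=1/M$, or $2^{j+1}\ge(t/\rho)^p$. Both cases give \eqref{eq:tail}.
\end{proof}

It remains to combine the three propositions.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The strong sample is independent of $\hat g$, so Proposition~\ref{prop:erm} applies conditionally on $\hat g$. In each part it suffices to bound $\zeta$ with probability at least $1-\delta/2$.

\textbf{Part 1.} By Proposition~\ref{prop:cost} and Definition~\ref{def:rate}, we may take $\zeta=L\,\Rate_m(\delta/2)$.

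In parts 2 and 3 we may assume $\bar m\ge1$, since otherwise the claim follows from $\cE(\hat h)\le B$. We work on the event \eqref{eq:tail}, and use $\bar m/2<M\le\bar m$ and $\alpha q\le\alpha p\le1$.

\textbf{Part 2.} The error takes values in $\{0,1\}$. The first part of Proposition~\ref{prop:cost} gives
\[
\zeta\le B\,P_X(\err_{\hat g}\ge1)\le B(6\rho^p+3/M)\le9B\,(4500K)^pM^{-\alpha p}.
\]

\textbf{Part 3.} Let $u=\min\{1,G\,\err_{\hat g}\}$ and $t_0=G\rho$. Since $t_0\ge M^{-\alpha}$, we have $1/M\le t_0^q$ and $\log(1/t_0)\le\log m$. If $t_0<1$, then \eqref{eq:tail} and $q\le p$ give
\[
\|u\|_q^q=\int_0^1qt^{q-1}P_X(u>t)\,dt\le t_0^q+\int_{t_0}^16q\,t^{q-1}(t_0/t)^q\,dt+\frac3M\le t_0^q\,(4+12\log m).
\]
The final bound also holds if $t_0\ge1$, because $u\le1$. The second part of Proposition~\ref{prop:cost} now gives
\[
\zeta\le\big(2B^{1/q}A^{1-1/q}t_0+9Bt_0^q\big)(4+12\log m),
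\]
and $t_0\le9000\,GK\,\bar m^{-\alpha}$.
\end{proof}

\section{Section \ref{sec:lower} Proofs}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We build one family that forces excess risk at least $\Psi/16$, and another that forces at least $d\log(en/d)/(1152n)$. The family with the larger bound proves the theorem. In both, $\mathcal Y=[-1,1]$, $\mathcal Z=\mathcal W\subseteq[-1,1]$ and $w_g=g$. On $[-1,1]$ the square loss is bounded by $4$ and is $4$-Lipschitz in the prediction. We draw the distribution uniformly from the family. A lower bound on the average probability of failure then holds for at least one member.

\medskip\noindent\textbf{The weak term: construction.} Take parameters $\mu\in[m^{-\alpha p},1]$ and $b\in[0,1/2]$, to be chosen later, and put
\[
\epsilon=\tfrac12m^{-\alpha}\mu^{-(\alpha+\theta)},\qquad N=2\lceil8\mu m\rceil .
\]
Then $\epsilon\le1/2$. Since $\alpha p\le1$, we also have $\mu m\ge1$. Hence $1/\epsilon\le2(\mu m)^\alpha\le2\mu m$, and
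\begin{equation}\label{eq:N}
N\le18\mu m,\qquad2^{N/2}\ge2^{8\mu m}\ge16\mu m\ge8/\epsilon .
\end{equation}
Let $\mathcal X=\mathbb F_2^N\cup\{\star\}$. The input is uniform on $\mathbb F_2^N$ with probability $\mu$, and equals $\star$ otherwise. For $s\in\mathbb F_2^N$, let $\chi_s(x)=(-1)^{s\cdot x}$ on $\mathbb F_2^N$ and $\chi_s(\star)=0$. The distribution indexed by $s$ has
\[
W=\epsilon\chi_s(X),\qquad Y=(\epsilon+b)\chi_s(X).
\]
Let $\cG=\{\epsilon\chi_s:s\in\mathbb F_2^N\}$, and let $\cF$ contain only $f(x,z)=z$. The central condition is trivial. For the absolute weak loss, Definitions \ref{def:lip} and \ref{def:smooth} hold with $L=4$ and $H=1$. The Bayes risk is zero, so the risk of $h^*$ and the approximation error both equal $\mu b^2$. When $\epsilon=1/2$, the categorical and absolute losses between members of $\cG$ coincide, so the construction serves for both.\footnote{Two distinct parities agree on half of the cube. It follows that the head $\beta_g=1$ minimizes the weak risk of every $g\in\cG$, so $w_g=g$ also agrees with the convention of \cite{rjs}.}

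The weak learner returns any $g\in\cG$ consistent with its sample. Let $Q$ be a $\Lambda$-reweighting. A map with $Q(g\ne g_0)>\gamma$ is consistent with probability at most $e^{-\gamma k}$. A union bound over the $2^N$ maps shows that $Q(g\ne g_0)\le N\log(e/\delta)/k$ with probability at least $1-\delta$. Also $Q(g\ne g_0)\le Q(\mathbb F_2^N)\le\Lambda\mu$. Since $\alpha+\theta\le1$,
\[
\E_Q\err_g\le2\epsilon\min\Big\{1,\Lambda\mu,\frac{N\log(e/\delta)}k\Big\}
\le2\epsilon(\Lambda\mu)^\theta\Big(\frac{18\mu m\log(e/\delta)}k\Big)^\alpha
\le18\Lambda^\theta k^{-\alpha}\log(e/\delta).
\]

\medskip\noindent\textbf{The weak term: risk.} The two datasets contain at most $2m$ inputs. By Markov's inequality, with probability at least $3/4$ no more than $8\mu m\le N/2$ of them lie in $\mathbb F_2^N$. Condition on such data and on the randomness of the procedure. This fixes $\hat h$. The inputs are independent of $s$, and the labels reveal exactly the values $s\cdot x$ at the observed inputs. So $s$ is uniform on an affine subspace $\Sigma$ with $|\Sigma|\ge2^{N/2}$.

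Take norms and inner products under the uniform measure on $\mathbb F_2^N$. The parities are orthonormal, so $\sum_{s\in\Sigma}\langle\hat h,\chi_s\rangle^2\le\|\hat h\|^2$. By Markov's inequality, $|\langle\hat h,\chi_s\rangle|\le2\|\hat h\|/\sqrt{|\Sigma|}$ with conditional probability at least $3/4$. In that case, writing $a=\epsilon+b\le1$ and using \eqref{eq:N},
\[
\|\hat h-a\chi_s\|^2\ge\|\hat h\|^2-\frac{4a\|\hat h\|}{\sqrt{|\Sigma|}}+a^2\ge a^2\Big(1-\frac4{|\Sigma|}\Big)\ge a^2-\frac{a\epsilon}2 .
\]
Now $a^2-b^2=\epsilon(a+b)\ge a\epsilon$. Therefore, with probability at least $9/16$,
\[
\cE(\hat h)\ge\mu\big(\|\hat h-a\chi_s\|^2-b^2\big)\ge\tfrac12\,\mu\epsilon(\epsilon+b).
\]
We use three choices of parameters. Each has $\mu b^2\le A$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item The choice $\mu=m^{-\alpha p}$, $b=0$ has $\epsilon=1/2$ and gives $m^{-\alpha p}/8$. This settles the categorical case. It also settles the absolute loss when $p\le2$ and $A<m^{-\alpha p}$, because then $\Psi\le2m^{-\alpha p}$.
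\item If $p\le2$ and $A\ge m^{-\alpha p}$, the choice $\mu=A$, $b=1/2$ gives at least $A^{1-1/p}m^{-\alpha}/8\ge\Psi/16$.
\item If $p\ge2$, the choice $\mu=1$, $b=\sqrt A/2$ gives $(m^{-2\alpha}+\sqrt A\,m^{-\alpha})/8=\Psi/8$.
\end{itemize}

\medskip\noindent\textbf{The strong term: construction.} We apply Assouad's method \cite{tsybakov} to a hypercube packed into the parameter ball. Let $\xi=n/d\ge1$ and $\omega=1+\frac14\log_2\xi$. Then $\frac14\log(e\xi)\le\omega\le1+\log\sqrt\xi\le\sqrt\xi$. Put
\[
N=\lfloor d\omega\rfloor,\qquad a=\tfrac14\sqrt{N/n}.
\]
We have $d\omega/2\le N\le n$, and so $a\le1/4$. Let $X$ be uniform on $\{1,\dots,N\}$. Let $W=0$, and let $\cG$ contain only the zero map, so that all requirements involving the weak task are trivial. For $\sigma\in\{\pm1\}^N$, let $f_\sigma(x,z)=a\sigma_x$, and let $\cF$ consist of these functions. Under the distribution indexed by $\sigma$, the label $Y\in\{\pm1\}$ has conditional mean $a\sigma_X$. Thus $f^*=f_\sigma$ and the approximation error is zero.

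By comparing volumes, a maximal $2a$-separated subset of the unit ball of $\mathbb R^d$ has size at least
\[
(2a)^{-d}=(4n/N)^{d/2}\ge(4\xi/\omega)^{d/2}\ge(4\sqrt\xi)^{d/2}=2^{d\omega}\ge2^N .
\]
Assign distinct points of this set to the $f_\sigma$ as parameters. Any two of the functions differ by at most $2a$ pointwise, so \eqref{eq:param} holds with $R=1$ and $L'=4$. For the central condition, let $v=f-f^*$, so that $\Delta_f=v^2-2v(Y-f^*)$. Hoeffding's lemma gives
\[
\E[e^{-\Delta_f/2}\mid X]=e^{-v^2/2}\,\E[e^{v(Y-f^*)}\mid X]\le1 .
\]

\medskip\noindent\textbf{The strong term: risk.} If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback--Leibler divergence between the two laws of the data is
\[
\frac nN\,a\log\frac{1+a}{1-a}\le\frac{3na^2}N=\frac3{16}.
\]
By Pinsker's inequality, their total variation distance is at most $\sqrt{3/32}<1/3$. So for uniform $\sigma$, any estimate of a coordinate $\sigma_x$ is wrong with probability at least $1/3$. Let $\Phi$ be the fraction of inputs $x$ at which the sign of $\hat h(x)$ differs from $\sigma_x$, counting zero as positive. Then $\E\Phi\ge1/3$ and $\Phi\le1$, which implies $\Phi\ge1/9$ with probability at least $1/4$. On this event,
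\[
\cE(\hat h)=\frac1N\sum_{x=1}^N(\hat h(x)-a\sigma_x)^2\ge\frac{a^2}9=\frac N{144\,n}\ge\frac{d\log(en/d)}{1152\,n}.\qedhere
\]
\end{proof}

\section{Probabilistic Tools}\label{app:tools}

We used the following standard inequalities; see \cite{blm}.

\begin{lemma}
Let $\xi,\xi_1,\dots,\xi_N$ be i.i.d., let $\bar\xi$ be the average of $\xi_1,\dots,\xi_N$, and let $t>0$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item \emph{(Bernstein.)} If $|\xi|\le B$, then $|\bar\xi-\E\xi|\le\sqrt{2t\,\E\xi^2/N}+4Bt/(3N)$ with probability at least $1-2e^{-t}$.
\item \emph{(Hoeffding's inequality.)} If $\xi\in[0,1]$, each of the events $\bar\xi\ge\E\xi+t$ and $\bar\xi\le\E\xi-t$ has probability at most $e^{-2Nt^2}$.
\item \emph{(Hoeffding's lemma.)} If $|\xi|\le1$, then $\E e^{v(\xi-\E\xi)}\le e^{v^2/2}$ for all $v\in\mathbb R$.
\item \emph{(Chernoff.)} A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
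\item \emph{(Pinsker.)} The total variation distance between two laws $P$ and $Q$ is at most $\sqrt{\mathrm{KL}(P\,\|\,Q)/2}$.
\end{enumerate}
\end{lemma}

\end{document}
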